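# Exact feedback linearisation of the one-dimensional two-phase Stefan problem via nonlinear backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional two-phase Stefan problem with heat flow inputs at both ends is shown to be equivalent, under dynamic state feedback, to two decoupled linear heat equations. One carries the position of the interface and the other the temperature gradient at it. Conductivities and heat capacities may depend on the temperature, provided that they are real-analytic and lie between positive constants. The equivalence is a nonlinear Volterra transformation that maps the whole $H^2$ state space diffeomorphically onto an open set. If the parameters are constant in each phase, it is onto. Bounded references that extend to the domain of the controller can therefore be tracked by the nonlinear plant at any exponential rate. This holds locally in general. For constant parameters it holds from every initial state, and a sufficiently large gain keeps the interface inside the crucible. No constraints on the inputs, on undercooling or on superheating are imposed.

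## 1. Introduction

In Vertical Gradient Freeze (VGF) growth, heaters drive a solidification front upwards through a crucible of molten semiconductor. The quality of the crystal depends on the motion of this front and on the temperature gradient behind it. The standard model is the two-phase Stefan problem (TPSP), which is nonlinear even for constant material parameters because its domains move with the state.

The front position and the gradient form a flat output, and this underlies the feedforward designs of Dunbar et al. (2003) and Rudolph et al. (2003). In finite dimensions flatness gives much more: a flat system can be made linear by dynamic feedback (Fliess et al., 1995). To my knowledge, no such result is available for a Stefan problem.

Backstepping stabilises set points of the one-phase problem (Koga et al., 2019), and energy shaping does so for the TPSP (Koga and Krstic, 2020). Tracking controllers based on enthalpy and on flatness are given by Petrus et al. (2010) and Ecklebe et al. (2022). Koga and Krstic (2026) prove nonlinear tracking stability for one phase with second-order interface dynamics, and they point out that the classical Stefan condition obstructs the usual estimates.

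The starting point here is Ecklebe et al. (2020), who apply backstepping to the TPSP linearised about a reference. They find that a decoupled target system overdetermines the kernel equations, and they leave the stability of a coupled target open. Ecklebe and Gehring (2023) include the coupling in the design. They also work with the linearised model, assume that the interface stays in the crucible, and defer the detailed solution of their time-varying kernel equations.

Linearising Volterra series are known for plants with Volterra nonlinearities on fixed domains (Vazquez and Krstic, 2008; Krstic, 2026). For special material laws, transformations going back to Storm (1951) linearise the heat equation, but they leave a nonlinear Stefan problem behind (De Lillo and Salvatori, 2003).

### 1.1 Objective and Structure

The aim is to show that, for analytic material laws, the nonlinear TPSP becomes linear, time-invariant and decoupled after a dynamic extension. The transformation does not depend on the reference and is defined without any smallness or analyticity assumption on the state.

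Several ingredients have precedents. The passage from a heat equation to a wave equation is the classical transmutation method (Kannai, 1977). The product in Section 5.1 is a relative of the convolution used in Borel summation (Costin, 2008). Laurent and Rosier (2020) relate the spatial and temporal Taylor coefficients of semilinear heat equations for small analytic data. Gehring et al. (2024) use dynamic extensions to equalise transport times in linear hyperbolic systems.

Section 2 sets up the model. Section 3 states the linearisation theorem, and Section 4 derives the tracking controller from it. Section 5 proves the theorem and shows that the phases cannot be decoupled in this way without the extension.

## 2. Modelling

### 2.1 Plant Model

The crystal occupies $(\Gamma_{\rm s},\gamma(t))$ and the melt $(\gamma(t),\Gamma_{\rm l})$. For $\circ\in\{{\rm s},{\rm l}\}$, with $\delta_{\rm s}=-1$ and $\delta_{\rm l}=1$, the plant is

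$$
\begin{aligned}
\sigma_\circ(T_\circ)\,\partial_tT_\circ&=\partial_z\big(\lambda_\circ(T_\circ)\,\partial_zT_\circ\big),\\
\lambda_\circ\partial_zT_\circ(\Gamma_\circ,t)&=\delta_\circ u_\circ(t),\qquad T_\circ(\gamma(t),t)=T_{\rm m},\\
\rho_{\rm m}L\,\dot\gamma(t)&=\big(\lambda_{\rm s}\partial_zT_{\rm s}-\lambda_{\rm l}\partial_zT_{\rm l}\big)(\gamma(t),t).
\end{aligned}\tag{1}
$$

Here $\sigma_\circ$ is the volumetric heat capacity, $\lambda_\circ$ the conductivity, $T_{\rm m}$ the melting temperature and $\rho_{\rm m}L>0$ the latent heat per volume. The inputs are the heat flows $u_\circ$, and the flat output is

$$y(t)=\big(\partial_zT_{\rm s}(\gamma(t),t),\ \gamma(t)\big).$$

**Assumption 1.** The functions $\sigma_\circ$ and $\lambda_\circ$ are real-analytic on $\mathbb R$ and bounded above and below by positive constants.

This is assumed throughout. The term *constant parameters* refers to the case of four constants, which may differ between the phases.

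Solutions have $\gamma\in C^1$ and temperatures that are continuous in time with values in $H^2$, after rescaling to fixed intervals. The sign of $T_\circ-T_{\rm m}$ is not restricted.

### 2.2 Moving Coordinates

Introduce the Kirchhoff temperature, the square root of the diffusivity, and the diffusive distance from the interface:

$$
\theta_\circ=\int_{T_{\rm m}}^{T_\circ}\lambda_\circ(T)\,dT,\qquad d_\circ(\theta_\circ)=\sqrt{\frac{\lambda_\circ(T_\circ)}{\sigma_\circ(T_\circ)}},\qquad x=\delta_\circ\int_{\gamma(t)}^z\frac{dz'}{d_\circ}.
$$

Each $d_\circ$ is real-analytic on $\mathbb R$, bounded, and at least some $d_{\min}>0$. The heater of phase $\circ$ therefore lies at a depth

$$x=a_\circ(t)\le\Lambda_0:=(\Gamma_{\rm l}-\Gamma_{\rm s})/d_{\min}.$$

By Appendix A, the heat equations and interface conditions in (1) are equivalent to the following system for $\theta=(\theta_{\rm s},\theta_{\rm l})$:

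$$
\partial_t\theta_\circ=\partial_x^2\theta_\circ+A_\circ[\theta]\,\partial_x\theta_\circ,\qquad \theta(0,t)=0,\qquad \dot\gamma=c^\top\partial_x\theta(0,t),\tag{2}
$$

$$
A_\circ[\theta](x)=\beta_\circ^\top\partial_x\theta(0)+\int_0^xp_\circ(\theta_\circ)\,(\partial_x\theta_\circ)^2\,d\xi .\tag{3}
$$

With the unit vectors $e_\circ\in\mathbb R^2$, the coefficients are

$$
c_\circ=-\frac1{\rho_{\rm m}L\,d_\circ(0)},\qquad \beta_\circ=\frac{\delta_\circ c-d_\circ'(0)e_\circ}{d_\circ(0)},\qquad p_\circ=-\frac{d_\circ''}{d_\circ}.
$$

Moreover $y_1=c_0\,\partial_x\theta_{\rm s}(0,t)$ with $c_0=-1/(\lambda_{\rm s}(T_{\rm m})d_{\rm s}(0))$. For constant parameters, $p_\circ=0$.

### 2.3 Dynamic Extension

Fix $\Lambda>\Lambda_0$. For each phase, the controller simulates a layer of the same material that reaches from $\Gamma_\circ$ to the depth $x=\Lambda$. At $\Gamma_\circ$ the layer is given the measured temperature, and the heat flow of the layer at that point is applied as $u_\circ$.

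Temperature and flux then match at $\Gamma_\circ$, so plant and layers together solve (2) on the fixed interval $(0,\Lambda)$. Conversely, a solution on $(0,\Lambda)$ splits into a plant solution and two layers as long as $\gamma(t)\in(\Gamma_{\rm s},\Gamma_{\rm l})$. The two boundary conditions at $x=\Lambda$ are left free and serve as new inputs.

The state of this *extended system* is

$$v=(\theta,\gamma)\in\mathcal X=\{\theta\in H^2(0,\Lambda;\mathbb R^2):\theta(0)=0\}\times\mathbb R .$$

A solution is a continuous curve in $\mathcal X$ that satisfies (2) in the sense of distributions. Then $\theta$ is $C^1$ in time with values in $L^2$.

## 3. Normal form and feedforward control

The linear model has the state space

$$\mathcal Y=H^1(0,\Lambda)\times\{Y_2\in H^3(0,\Lambda):Y_2'(0)=0\}$$

and the dynamics

$$
\partial_tY_j=\partial_x^2Y_j,\qquad \partial_xY_j(0,t)=0,\qquad j=1,2.\tag{4}
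$$

A solution is a continuous curve in $\mathcal Y$ whose even extension solves the heat equation on $(-\Lambda,\Lambda)$. Again, nothing is prescribed at $x=\Lambda$.

For $0\le\ell\le\Lambda$ let $\|f\|_\ell=|f(0)|+\|f'\|_{L^2(0,\ell)}$, summed over components for vectors, and put

$$
\|v\|_{\mathcal X,\ell}=\|\partial_x\theta\|_\ell+|\gamma|,\qquad \|Y\|_{\mathcal Y,\ell}=\|Y_1\|_\ell+|Y_2(0)|+\|Y_2''\|_\ell .
$$

For $\ell=\Lambda$ these are equivalent to the Sobolev norms and are written $\|v\|_{\mathcal X}$ and $\|Y\|_{\mathcal Y}$. All constants may depend on the plant and on $\Lambda$.

**Theorem 2 (Exact linearisation).** *Under Assumption 1 there is a real-analytic diffeomorphism $\Phi$ of $\mathcal X$ onto an open subset of $\mathcal Y$ with the following properties.*

*(i) A continuous curve $v(t)$ solves the extended system (2) if and only if $Y(t)=\Phi(v(t))$ solves (4). In that case $Y(0,t)=y(t)$.*

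*(ii) $\Phi$ and its inverse are of Volterra type. More precisely, for $R>0$ and $0<\ell\le\Lambda$ there is $C$ such that*

$$C^{-1}\|v-\bar v\|_{\mathcal X,\ell}\le\|\Phi(v)-\Phi(\bar v)\|_{\mathcal Y,\ell}\le C\|v-\bar v\|_{\mathcal X,\ell}$$

*whenever $\|v\|_{\mathcal X},\|\bar v\|_{\mathcal X}\le R$.*

*(iii) For every $R$ there are $\varepsilon,R'>0$ such that, if $\|v\|_{\mathcal X}\le R$, every $Y$ within distance $\varepsilon$ of $\Phi(v)$ has a preimage of norm at most $R'$.*

*(iv) For constant parameters, $\Phi(\mathcal X)=\mathcal Y$ and $\Phi^{-1}$ is bounded on bounded sets.*

For constant parameters, the outputs of the extended TPSP are thus exactly those of (4). They obey the superposition principle, although the temperatures do not.

**Definition 3.** A *reference* is a solution $v_{\rm r}$ of the extended system on $[0,\infty)$ that is bounded in $\mathcal X$ and whose interface $\gamma_{\rm r}$ stays in a compact subset of $(\Gamma_{\rm s},\Gamma_{\rm l})$. Its image is denoted by $Y_{\rm r}=\Phi(v_{\rm r})$.

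References can be planned in the linear coordinates. Let $y_{\rm r}$ satisfy the Gevrey bounds $\sup_t|y_{\rm r}^{(n)}|\le D^{n+1}(n!)^\aleph$ with $\aleph<2$, and let its second component stay in such a compact set. Then

$$Y_{\rm r}(x,t)=\sum_{n\ge0}y_{\rm r}^{(n)}(t)\frac{x^{2n}}{(2n)!}$$

is a bounded solution of (4). For constant parameters it defines a reference by (iv).

For general material laws, the slowed output $y_{\rm r}(\epsilon t)$ defines a reference when $\epsilon$ is small. Indeed, its series stays within $O(\epsilon)$ of spatially constant profiles. By (i), these are the images of a bounded set of steady states, so (iii) applies.

## 4. State Feedback

### 4.1 Error System and Backstepping Transformation

The error $Y-Y_{\rm r}$ solves (4) exactly, so a linear design is all that remains. For $\kappa>0$ let

$$
(K_\kappa h)(x)=h(x)+\int_0^x\kappa x\,\frac{I_1\big(\kappa\sqrt{x^2-\xi^2}\big)}{\sqrt{x^2-\xi^2}}\,h(\xi)\,d\xi
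$$

be the transformation of Smyshlyaev and Krstic (2004), where $I_1$ is the modified Bessel function. Its kernel is smooth and nonnegative. It is an isomorphism of $\mathcal Y$ with a Volterra inverse, and $K_\kappa h''=(K_\kappa h)''-\kappa^2K_\kappa h$ for smooth even $h$. In terms of

$$Z=K_\kappa\big(\Phi(v)-Y_{\rm r}\big),$$

the extended system is therefore equivalent to

$$
\partial_tZ=\partial_x^2Z-\kappa^2Z,\qquad\partial_xZ(0,t)=0,\tag{5}
$$

and $Z(0,t)=y(t)-y_{\rm r}(t)$. The feedback closes the two layers by the conditions

$$
Z_1(\Lambda,t)=0,\qquad\partial_x^2Z_2(\Lambda,t)=0.\tag{6}
$$

They involve only the present state and the present reference profile.

The layers are initialised as follows. A plant state consists of $\gamma^0\in(\Gamma_{\rm s},\Gamma_{\rm l})$ and profiles $\theta^0_\circ\in H^2(0,a_\circ)$ that vanish at $0$. Its error is

$$e_0=|\gamma^0-\gamma_{\rm r}(0)|+\sum_\circ\big\|\partial_x\big(\theta_\circ^0-\theta_{{\rm r},\circ}(0)\big)\big\|_{a_\circ}.$$

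Continuing the temperature errors affinely gives $\bar v\in\mathcal X$ with $\|\bar v-v_{\rm r}(0)\|_{\mathcal X}=e_0$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,\Lambda_0]$ and vanishes near $\Lambda$. Set

$$
Z^0=\chi K_\kappa\big(\Phi(\bar v)-Y_{\rm r}(0)\big),\qquad v(0)=\Phi^{-1}\big(Y_{\rm r}(0)+K_\kappa^{-1}Z^0\big).\tag{7}
$$

Whenever $v(0)$ is defined, Theorem 2(ii) with $\ell=\Lambda_0$ shows that it agrees with the given state inside the crucible.

### 4.2 Closed Loop

**Theorem 4 (Tracking).** *Let $v_{\rm r}$ be a reference and let $\kappa>0$.*

*(a) There are $\varepsilon,M>0$ such that for $e_0\le\varepsilon$ the closed loop (2), (6), (7) has a unique solution on $[0,\infty)$. Its interface stays in $(\Gamma_{\rm s},\Gamma_{\rm l})$, and*

$$
\|v(t)-v_{\rm r}(t)\|_{\mathcal X}\le Me^{-\kappa^2t}e_0 .\tag{8}
$$

*(b) For constant parameters, the extended closed loop has a unique global solution for every plant state. It satisfies (8), where $M$ also depends on an upper bound for $e_0$. If $\mathcal J$ is the smallest closed interval containing $\gamma^0$ and all values of $\gamma_{\rm r}$, then for $\kappa\ge1/\Lambda$*

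$$
\operatorname{dist}(\gamma(t),\mathcal J)\le M_0/\kappa\qquad\text{for all }t\ge0.\tag{9}
$$

*The constant $M_0$ depends on the reference and on the bound for $e_0$, but not on $\kappa$. In particular, the interface stays in the crucible for all sufficiently large $\kappa$.*

*Proof.* By (5) and (6), $\partial_tZ_2(\Lambda,t)=-\kappa^2Z_2(\Lambda,t)$. Hence $Z_2(\Lambda,t)=0$, and both components solve (5) with a Dirichlet condition at $\Lambda$. This gives uniqueness.

Let $\mathcal L=-\partial_x^2$ with a Neumann condition at $0$ and a Dirichlet condition at $\Lambda$. Since $Z^0$ vanishes near $\Lambda$, it lies in $D(\mathcal L^{1/2})\times D(\mathcal L^{3/2})$. Thus $Z(t)=e^{-\kappa^2t}e^{-t\mathcal L}Z^0$ is continuous in $\mathcal Y$, satisfies (6), and obeys

$$\|Z(t)\|_{\mathcal Y}\le Ce^{-\kappa^2t}e_0 .$$

The curve $Y_{\rm r}+K_\kappa^{-1}Z$ has a bounded preimage under $\Phi$. In case (a) this follows from Theorem 2(iii), and in case (b) from Theorem 2(iv). By Theorem 2(i) the preimage solves the closed loop, and Theorem 2(ii) gives (8). In case (a), decreasing $\varepsilon$ keeps $\gamma$ in the crucible.

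It remains to prove (9). The intertwining relation gives $K_\kappa\cos(\sqrt\omega\,\cdot)=\cos(\sqrt{\omega-\kappa^2}\,\cdot)$. Expanding at $\omega=0$ yields

$$K_\kappa1=\cosh\kappa x,\qquad K_\kappa\frac{x^2}{2}=\frac{x\sinh\kappa x}{2\kappa}\le\frac{\Lambda}{2\kappa}\cosh\kappa x .$$

Let $h$ be the second component of $\Phi(\bar v)-Y_{\rm r}(0)$. It does not depend on $\kappa$, and $h(0)=\gamma^0-\gamma_{\rm r}(0)$. As $h'(0)=0$, one has $|h(x)-h(0)|\le M_1x^2/2$ with $M_1=\max|h''|$. Put

$$m_-=\min\{h(0),0\}-\frac{M_1\Lambda}{2\kappa},\qquad m_+=\max\{h(0),0\}+\frac{M_1\Lambda}{2\kappa}.$$

Positivity of $K_\kappa$ and $0\le\chi\le1$ give $m_-\cosh\kappa x\le Z_2^0\le m_+\cosh\kappa x$. Both bounds are steady solutions of (5), and $m_-\le0\le m_+$. By the maximum principle they persist, so

$$m_-\le\gamma(t)-\gamma_{\rm r}(t)\le m_+ .$$

Since $\dot\gamma_{\rm r}$ is bounded, this proves (9) for $t\le2\Lambda/\kappa$. For later times, the maximum principle gives

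$$|\gamma(t)-\gamma_{\rm r}(t)|\le e^{-\kappa^2t}\max|Z_2^0|\le(m_+-m_-)e^{-\kappa\Lambda}=O(1/\kappa).\qquad\square$$

Suppose that the reference satisfies $\delta_\circ\theta_{{\rm r},\circ}\ge qx$ on $[0,\Lambda_0]$ for some $q>0$. Then (8) also ensures $T_{\rm s}\le T_{\rm m}\le T_{\rm l}$ for small $e_0$, because $|\theta-\theta_{\rm r}|\le Cx\|v-v_{\rm r}\|_{\mathcal X}$. No such claim is made for large errors.

## 5. Well-posedness of the kernel equations

This section proves Theorem 2. Under the heat semigroup $P_t$ on $\mathbb R$, an even profile $f$ produces the output $(P_tf)(0)$. The product of two such outputs is again the output of a profile, denoted by $f\star g$. Replacing $\partial_t$ by $\partial_\zeta^2$ and products by $\star$ turns (2) into a wave equation in $(x,\zeta)$, which takes the place of the kernel equations. Solving it in the direction of $\zeta$ gives $\Phi$, and solving it in the direction of $x$ gives $\Phi^{-1}$.

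### 5.1 A Product of Profiles

Let $\mathcal A$ consist of the even functions

$$f(\zeta)=\int_{[0,\infty)}\cos(\zeta\sqrt\omega)\,d\mu_f(\omega)$$

with $f'\in L^2$, where the complex measure $\mu_f$ is a point mass at $0$ plus an integrable density $m_f$. Let $|f|_0$ be the total variation of $\mu_f$, and let

$$|f|_1=\|f'\|_{L^2(0,\infty)}=\sqrt\pi\,\|\omega^{3/4}m_f\|_{L^2}.$$

The norm of $\mathcal A$ is $|f|_0+|f|_1$. Define $f\star g$ by $\mu_{f\star g}=\mu_f*\mu_g$. Young's inequality and the subadditivity of $\omega^{3/4}$ give

$$
|f\star g|_0\le|f|_0|g|_0,\qquad|f\star g|_1\le|f|_0|g|_1+|f|_1|g|_0 .\tag{10}
$$

Hence $\mathcal A$ is a commutative Banach algebra with unit $1$. The operator $P_t$ multiplies $\mu_f$ by $e^{-\omega t}$. It is a strongly continuous contraction semigroup on $\mathcal A$, and

$$
(f\star g)(0)=f(0)g(0),\qquad P_t(f\star g)=P_tf\star P_tg.\tag{11}
$$

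**Lemma 5.** *If $f$ vanishes on $[0,a)$ and $g$ on $[0,b)$, where $a,b\ge0$, then $f\star g$ vanishes on $[0,\sqrt{a^2+b^2})$.*

*Proof.* The continuous function

$$\iint\cos(\xi\sqrt\omega)\cos(\eta\sqrt{\omega'})\cos(\zeta\sqrt{\omega+\omega'})\,d\mu_f(\omega)\,d\mu_g(\omega')$$

solves the wave equation in the $(\xi,\eta)$-plane with time $\zeta$. It has zero initial velocity and the initial value $f(\xi)g(\eta)$, which vanishes in the open disc of radius $\sqrt{a^2+b^2}$. Its value at the origin is $(f\star g)(\zeta)$. The claim follows from the finite speed of propagation. $\square$

Let $X_\ell=H^1(0,\ell)$ with the norm $\|\cdot\|_\ell$. For $f\in X_\ell$, let $E_\ell f$ be the even function equal to $f(\zeta)$ on $[0,\ell]$, to $f(2\ell-\zeta)$ on $[\ell,2\ell]$, and to $f(0)$ beyond. The inequality $\|\hat g\|_{L^1}^2\le C\|g\|_{L^2}\|g'\|_{L^2}$ gives

$$
|E_\ell f-f(0)|_0\le C\sqrt\ell\,\|f'\|_{L^2(0,\ell)},\qquad|E_\ell f|_1=\sqrt2\,\|f'\|_{L^2(0,\ell)} .\tag{12}
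$$

By Lemma 5 with $b=0$, the restriction of $f\star g$ to $[0,\ell]$ depends only on the restrictions of the factors. Thus $\star$ is defined on $X_\ell$, and $\|f\star g\|_\ell\le C\|f\|_\ell\|g\|_\ell$ uniformly for $\ell\le\Lambda$.

**Lemma 6.** *For every $\epsilon>0$ there is $C_\epsilon$ such that $\|f^{\star n}\|_\ell\le C_\epsilon(\epsilon\|f\|_\ell)^n$ for all $n$, all $\ell\le\Lambda$ and all $f\in X_\ell$ with $f(0)=0$.*

*Proof.* After continuing $f$ by a constant, one may assume $\ell=\Lambda$ and $\|f\|_\Lambda=1$. Write $E_\Lambda f=f_1+f_2$ with $f_1=E_bf$. By (12), $|f_1|_0\le q:=C\sqrt b$ and $|f_1|_1\le\sqrt2$. Hence (10) bounds the norm of $f_1^{\star j}$ by $q^j+\sqrt2\,jq^{j-1}$.

The function $f_2$ is bounded in $\mathcal A$ and vanishes on $[0,b]$. By Lemma 5, $f_2^{\star k}=0$ on $[0,\Lambda]$ for $k>k_0:=\Lambda^2/b^2$. The binomial formula now gives $\|f^{\star n}\|_\Lambda\le C_b(n+1)^{k_0+1}q^n$. Choose $b$ so that $q<\epsilon$. $\square$

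Consequently $\nu-f$ is invertible in $X_\ell$ for every complex $\nu\ne f(0)$. The inverse is bounded in terms of $\|f\|_\ell$ and $|\nu-f(0)|^{-1}$. For $p$ real-analytic on $\mathbb R$ and real $f$ with $\|f\|_\ell\le R$, define

$$
p^\star(f)=\sum_{n\ge0}\frac{p^{(n)}(f(0))}{n!}\big(f-f(0)\big)^{\star n}=\frac1{2\pi i}\oint p(\nu)\,(\nu-f)^{\star(-1)}d\nu .\tag{13}
$$

The contour surrounds $[-R,R]$ inside a neighbourhood where $p$ is holomorphic. The integral shows that $p^\star$ is real-analytic, and that it is bounded and Lipschitz on bounded sets, uniformly in $\ell$. It commutes with restriction, and $p^\star(f)(0)=p(f(0))$.

**Lemma 7.** *Let $\eta>0$, $\ell+\eta\le\Lambda$ and $0\le t\le1$. Let $f,g\in\mathcal A$ have norms at most $R$.*

*(a) If $f=g$ on $[0,\ell+\eta]$, then $\|P_tf-P_tg\|_\ell\le Ct^2$.*

*(b) If $f$ is real and $g=p^\star(f)$ on $[0,\ell+\eta]$, then $\|P_tg-p^\star(P_tf)\|_\ell\le Ct^2$.*

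*The constant depends on $R$, $\eta$ and $p$, but not on $\ell$.*

*Proof.* For (a), note that $f-g$ is bounded and that the heat kernel and its derivative have $L^1$ norms $O(t^2)$ outside $(-\eta,\eta)$.

For (b), let $r_\nu=E_{\ell+\eta}(\nu-f)^{\star(-1)}$ for $\nu$ on the contour. Then $(\nu-f)\star r_\nu=1$ on $[0,\ell+\eta]$. By (11) and (a),

$$(\nu-P_tf)\star P_tr_\nu=1+O(t^2)\quad\text{in }X_\ell .$$

Since $P_tf$ is real with norm at most $R$, the inverse of $\nu-P_tf$ is uniformly bounded. Therefore $P_tr_\nu=(\nu-P_tf)^{\star(-1)}+O(t^2)$. Integrate against $p(\nu)/(2\pi i)$, and apply (a) to $g$ and $(2\pi i)^{-1}\oint p(\nu)r_\nu\,d\nu$. $\square$

### 5.2 Integral Form

Let $\Delta=\{(x,\zeta):x,\zeta\ge0,\ x+\zeta\le\Lambda\}$. Let $\mathcal T$ be the space of restrictions to $\Delta$ of continuous maps $x\mapsto U(x)=U(x,\cdot)\in H^1(0,\Lambda;\mathbb R^2)$. Define

$$\langle U\rangle_a=\sup_{x\le a}\|U(x)\|_{\Lambda-x},\qquad[U]_a=\sup_{x\le\Lambda}\|U(x)\|_{\min\{a,\Lambda-x\}} .$$

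These seminorms measure $U$ on $x\le a$ and on $\zeta\le a$, respectively. For $a=\Lambda$ both equal a norm $\|U\|$. The space $\mathcal T$ is complete, as is seen by continuing each $U(x)$ by a constant beyond $\Lambda-x$.

With $\Theta(x)=\int_0^xU(\xi)\,d\xi$, the counterpart of the nonlinearity in (2) is

$$
N_\circ(U)(x)=\Big(\beta_\circ^\top U(0)+\int_0^xp_\circ^\star\big(\Theta_\circ(\xi)\big)\star U_\circ(\xi)\star U_\circ(\xi)\,d\xi\Big)\star U_\circ(x).\tag{14}
$$

By Section 5.1, $N:\mathcal T\to\mathcal T$ is real-analytic and bounded on bounded sets. It has three further properties.

- **(N1)** On bounded sets, $N$ is Lipschitz with respect to each of the seminorms $\langle\cdot\rangle_a$ and $[\cdot]_a$, uniformly in $a$. The derivative $DN(U)$ obeys the same bounds.
- **(N2)** If $\theta=\Theta(\cdot,0)$, then $N_\circ(U)(\cdot,0)=A_\circ[\theta]\,\partial_x\theta_\circ$.
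- **(N3)** If $a>0$ and $V=0$ for $\zeta\le a$, then $N(U+V)=N(U)+DN(U)V$ for $\zeta\le\sqrt2\,a$.

Property (N1) holds because $N(U)(x)$ on $[0,\ell]$ involves only the $U(\xi)$ with $\xi\le x$, restricted to $[0,\ell]$. Property (N2) follows from (11). For (N3), expand (13) and (14). By Lemma 5, every term with two factors that vanish on $[0,a]$ vanishes on $[0,\sqrt2\,a]$.

The wave equation to be solved is

$$\partial_\zeta^2\Theta=\partial_x^2\Theta+N(\partial_x\Theta),\qquad\Theta(0,\zeta)=0,\qquad\partial_\zeta\Theta(x,0)=0 .$$

Only its two d'Alembert forms are needed. They use the operators

$$
\begin{aligned}
(Sf)(x,\zeta)&=\tfrac12\big[f(x+\zeta)+f(|x-\zeta|)\big],\\
(J_1F)(x,\zeta)&=\tfrac12\int_0^x\big[F(x-\eta,\zeta+\eta)+F(x-\eta,|\zeta-\eta|)\big]d\eta,\\
(J_2F)(x,\zeta)&=\tfrac12\int_0^\zeta\big[F(x+\eta,\zeta-\eta)-\operatorname{sgn}(x-\eta)F(|x-\eta|,\zeta-\eta)\big]d\eta,\\
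(IF)(\zeta)&=\int_0^\zeta F(\eta,\zeta-\eta)\,d\eta=(J_2F)(0,\zeta).
\end{aligned}
$$

**Lemma 8.** *The operators $S:X_\Lambda^2\to\mathcal T$, $J_1,J_2:\mathcal T\to\mathcal T$ and $I:\mathcal T\to X_\Lambda^2$ are bounded, with*

$$
\langle J_1F\rangle_a\le C\int_0^a\langle F\rangle_\eta\,d\eta,\qquad[J_2F]_a\le C\sqrt a\,[F]_0+C\int_0^a[F]_\eta\,d\eta .\tag{15}
$$

*If $\varphi=\psi+IF$, then $S\varphi-J_1F=S\psi+J_2F$.*

*Proof.* One has $\|(Sf)(\eta)\|_{\ell-\eta}\le C\|f\|_\ell$ for $\eta\le\ell\le\Lambda$. This bounds $S$, and applying it to $f=F(x-\eta)$ bounds $J_1$.

The function $J_2F$ vanishes at $\zeta=0$. Its $\zeta$-derivative is the boundary term

$$\tfrac12\big[F(x+\zeta,0)-\operatorname{sgn}(x-\zeta)F(|x-\zeta|,0)\big]$$

plus the defining integral with $\partial_\zeta F$ in place of $F$. Minkowski's inequality gives the second estimate, which also bounds $I$. Continuity in $x$ follows from dominated convergence and the continuity of translations in $L^2$.

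Finally, the first terms of $2J_1F$ and $2J_2F$ add up to $(IF)(x+\zeta)$. The second terms cancel for $\eta<\min\{x,\zeta\}$, and what remains is $(IF)(|x-\zeta|)$. Thus $J_1+J_2=SI$. $\square$

By Lemma 8, the two equations

$$U=S\psi+J_2N(U),\tag{16}$$

$$U=S\varphi-J_1N(U)\tag{17}$$

are equivalent when $\varphi=\psi+IN(U)$. A solution is called a *kernel*. Its traces on the two axes are $U(\cdot,0)=\psi$ and $U(0,\cdot)=\varphi$. In particular, $\varphi(0)=\psi(0)$.

### 5.3 Existence

**Proposition 9.** *For every real $\psi\in X_\Lambda^2$, equation (16) has exactly one solution in $\mathcal T$. It depends analytically on $\psi$ and is bounded in terms of $\|\psi\|_\Lambda$. Moreover, if $U_i=S\psi_i+J_2(N(U_i)+G_i)$ and $\|U_i\|\le R$ for $i=1,2$, then*

$$
\|U_1-U_2\|\le C_R\big(\|\psi_1-\psi_2\|_\Lambda+\|G_1-G_2\|\big).\tag{18}
$$

*Proof.* One has $[U_1-U_2]_0\le C\|\psi_1-\psi_2\|_\Lambda$. Hence (18) follows from (15), (N1) and Gronwall's lemma for $a\mapsto[U_1-U_2]_a$. This also proves uniqueness.

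On the strip $\zeta\le b$, the operator $J_2$ has norm at most $C\sqrt b$. The right-hand side of (16) is therefore a contraction of the ball $[U-S\psi]_b\le1$, for some $b>0$ that depends only on a bound for $\|\psi\|_\Lambda$.

Suppose now that a solution is known for $\zeta\le a$, where $a\ge b$. Let $U^0$ be its continuation that is constant in $\zeta$ beyond $a$. Seek $U=U^0+V$ with $V=0$ for $\zeta\le a$. By (N3), equation (16) on the strip $\zeta\le\sqrt2\,a$ is the *linear* equation

$$V=\big(S\psi+J_2N(U^0)-U^0\big)+J_2\,DN(U^0)V .$$

The term in brackets vanishes for $\zeta\le a$. For functions $V$ with this property, (15) and (N1) give

$$[J_2DN(U^0)V]_s\le C\int_a^s[V]_\eta\,d\eta,\qquad s\ge a.$$

The Neumann series therefore converges, with a bound in terms of $[U]_a$ and $\|\psi\|_\Lambda$. Each step multiplies the width of the strip by $\sqrt2$. The triangle is covered after a number of steps that depends only on $\Lambda/b$, which proves existence and boundedness.

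The range of $J_2$ consists of functions with $[\,\cdot\,]_0=0$. By (15), the $n$-th power of $J_2DN(U)$ thus has norm at most $C^n/(n-1)!$. Hence $\mathrm{Id}-J_2DN(U)$ is invertible, and the analytic implicit function theorem applies. $\square$

### 5.4 The Transformation and its Inverse

For $v=(\theta,\gamma)$, let $U$ be the kernel with $\psi=\partial_x\theta$. Put $\varphi=\Psi(\psi):=U(0,\cdot)$ and define

$$
\Phi(v)=\Big(c_0\varphi_{\rm s},\ \ \gamma+\int_0^x(x-\xi)\,c^\top\varphi(\xi)\,d\xi\Big).\tag{19}
$$

Since $c_0$ and $c_{\rm l}$ are nonzero, the linear map $(\varphi,\gamma)\mapsto Y$ is an isomorphism on every interval $(0,\ell)$. It is therefore enough to study $\Psi$, which is analytic by Proposition 9. The identity $Y(0)=y$ follows from $\varphi(0)=\psi(0)$.

*Proof of Theorem 2(ii).* The construction applies with any $\ell\le\Lambda$ in place of $\Lambda$, and kernels restrict to kernels on the smaller triangle. So it suffices to treat $\ell=\Lambda$. The upper bound is (18).

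For the lower bound, take two kernels with $\psi_i$ in a bounded set. They are bounded and satisfy (17). Gronwall's lemma for $\langle U_1-U_2\rangle_a$ gives $\|U_1-U_2\|\le C\|\varphi_1-\varphi_2\|_\Lambda$. The claim follows from $\psi_i=\varphi_i-IN(U_i)$. In particular, $\Psi$ is injective. $\square$

*Proof of Theorem 2(iii).* Let $U$ be a kernel with trace $\varphi$ and with $\|\psi\|_\Lambda\le R$. For $\bar\varphi$ near $\varphi$, iterate $U^{n+1}=S\bar\varphi-J_1N(U^n)$ from $U^0=U$. As long as the iterates stay within distance $1$ of $U$,

$$\langle U^{n+1}-U^n\rangle_a\le C\|\bar\varphi-\varphi\|_\Lambda\frac{(C_Ra)^n}{n!}.$$

If $\|\bar\varphi-\varphi\|_\Lambda\le\varepsilon(R)$, they do stay there and converge to a kernel $\bar U$. Its trace $\bar\psi=\bar\varphi-IN(\bar U)$ is bounded in terms of $R$, and $\Psi(\bar\psi)=\bar\varphi$. $\square$

The range of $\Phi$ is thus open. By (15), $\mathrm{Id}+J_1DN(U)$ is invertible, so the implicit function theorem for (17) shows that $\Phi^{-1}$ is analytic.

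*Proof of Theorem 2(iv).* Let $p_\circ=0$ and let $\varphi$ be arbitrary. Consider $U=S\varphi-J_1F$ with $F_\circ(x)=(\beta_\circ^\top\varphi)\star U_\circ(x)$. This equation is linear in $U$. By (15), it has a solution with $\|U\|\le C\|\varphi\|_\Lambda\exp(C\|\varphi\|_\Lambda)$. Since $U(0)=\varphi$, one has $F=N(U)$. Hence $U$ is a kernel, and $\psi=\varphi-IF$ is a preimage that is bounded in terms of $\|\varphi\|_\Lambda$. $\square$

### 5.5 Equivalence of the Dynamics

Write $W(\theta)=\int_0^x\Psi(\partial_x\theta)\,d\xi$. By (19) and odd reflection, $Y$ solves (4) exactly when $w=W(\theta)$ satisfies

$$\partial_tw=\partial_x^2w,\qquad\dot\gamma=c^\top\partial_xw(0,t).$$

Since $\partial_xw(0)=\partial_x\theta(0)$, the equations for $\gamma$ agree. It remains to compare the two partial differential equations.

The comparison uses the following lemma, which is proved in Appendix B. An *approximate solution* on $(0,\ell)$ is a curve in $C(H^2)\cap C^1(L^2)$ that vanishes at $x=0$ and satisfies the differential equation up to an error $O(t^2)$ in $L^2(0,\ell)$.

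**Lemma 10.** *Let $\theta$ and $\tilde\theta$ be approximate solutions on $(0,\ell)$ with the same initial value, either both of the equation in (2) or both of the heat equation. For $\ell'<\ell$ there are times $t_n\downarrow0$ with*

$$\|\theta(t_n)-\tilde\theta(t_n)\|_{H^2(0,\ell')}=O(t_n^2).$$

*Proof of Theorem 2(i).* **Step 1: comparison curves through a given state.** Let $\theta^0$ be a profile with kernel $U$, and let $F=N(U)$. Extend $\varphi$ and $F(x)$ to elements of $\mathcal A^2$, continuously in $x$, by constant continuation followed by $E_\Lambda$.

The formula $U=S\varphi-J_1F$ then extends $U(x)$ to $\mathcal A^2$, because $f\mapsto(Sf)(x)$ multiplies $\mu_f$ by $\cos(x\sqrt\omega)$. This operation commutes with $P_t$. The functions $U^t=P_tU$, $F^t=P_tF$ and $\varphi^t=P_t\varphi$ therefore satisfy

$$
U^t=S\varphi^t-J_1F^t=S\psi^t+J_2F^t\ \text{ on }\Delta,\qquad\psi^t:=\varphi^t-IF^t .\tag{20}
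$$

Put $\tilde\theta(t)=\int_0^x\psi^t\,d\xi$ and $\tilde w(t)=\int_0^x\varphi^t\,d\xi$. These curves are continuous in $H^2(0,\Lambda)$ and start at $\theta^0$ and $W(\theta^0)$. The curve $\tilde w$ solves the heat equation. For $\tilde\theta$, equation (20) at $\zeta=0$ gives

$$
\tilde\theta(x,t)=\int e^{-\omega t}\frac{\sin(x\sqrt\omega)}{\sqrt\omega}\,d\mu_\varphi-\int_0^x\!\!\int e^{-\omega t}\frac{\sin((x-\xi)\sqrt\omega)}{\sqrt\omega}\,d\mu_{F(\xi)}\,d\xi .
$$

Differentiating for $t>0$ yields

$$
\partial_t\tilde\theta=\partial_x^2\tilde\theta+F^t(\cdot,0).\tag{21}
$$

The right-hand side is continuous in $L^2$ up to $t=0$.

Fix $\ell<\Lambda$. On $[0,\Lambda-x]$, the function $F(x)$ equals the expression (14) formed in $\mathcal A$, with each $p_\circ^\star(\Theta_\circ(\xi))$ replaced by an extension. Apply $P_t$ to that expression. By (11) and Lemma 7 with $\eta=\Lambda-\ell$,

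$$
\sup_{x\le\ell}\big\|F^t(x)-N(U^t)(x)\big\|_{\ell-x}=O(t^2).\tag{22}
$$

By (21), (22) and (N2), $\tilde\theta$ is an approximate solution of (2) on $(0,\ell)$. Furthermore, (20) and (22) allow (18) to be applied on the triangle of size $\ell$, to $U^t$ and the kernel of $\psi^t$. This gives

$$
\|W(\tilde\theta(t))-\tilde w(t)\|_{H^2(0,\ell)}=O(t^2).\tag{23}
$$

**Step 2: from (2) to the heat equation.** Let $\theta$ solve (2), and let $w=W(\theta)$. Fix a test function $\phi$ supported in $(0,\ell')$, where $\ell'<\ell<\Lambda$. Take any time other than a final one as the origin, and apply Step 1 to the state at that time.

Lemma 10, the upper bound in Theorem 2(ii), and (23) give $w(t_n)-\tilde w(t_n)=O(t_n^2)$ in $H^2(0,\ell')$. With $(\cdot,\cdot)$ the $L^2$ product, it follows that

$$\frac{(w(t_n)-w(0),\phi)}{t_n}\longrightarrow(\partial_x^2w(0),\phi).$$

Consider the continuous function $h(t)=(w(t),\phi)-\int_0^t(\partial_x^2w,\phi)\,ds$. At every such time it has a sequence of right difference quotients that tends to zero. The upper right Dini derivatives of $h$ and $-h$ are thus nonnegative, and $h$ is constant. So $w$ solves the heat equation.

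**Step 3: the converse.** Let $w=W(\theta)$ solve the heat equation, and choose the origin as before. Lemma 10 and (23) give $W(\theta(t_n))-W(\tilde\theta(t_n))=O(t_n^2)$ in $H^2(0,\ell')$. By the lower bound in Theorem 2(ii), the same holds for $\theta(t_n)-\tilde\theta(t_n)$.

By (21) and (N2), $\partial_t\tilde\theta(0)$ is the right-hand side of (2) evaluated at $\theta(0)$. That right-hand side is continuous in $L^2$ along $\theta$, so the Dini argument of Step 2 shows that $\theta$ solves (2). $\square$

This completes the proof of Theorem 2.

### 5.6 The Role of the Extension

The next result is a nonlinear counterpart of the overdetermination observed by Ecklebe et al. (2020).

**Proposition 11.** *Let the parameters be constant, and consider a steady state with nonzero gradient and depths $a_{\rm s}\ne a_{\rm l}$. There is no map that assigns profiles $w_\circ$ on $[0,a_\circ]$ to the plant states near it such that, along every solution, $w_\circ$ is continuous in $(x,t)$ and for $t>0$ is a classical solution of*

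$$\partial_tw_\circ=\partial_x^2w_\circ,\qquad w_\circ(0,t)=0,\qquad\partial_xw_\circ(0,t)=\partial_x\theta_\circ(0,t).$$

*Proof.* Suppose that such a map exists. By symmetry, assume $a_{\rm l}<a_{\rm s}$.

By Theorem 2, every extended state is the initial value of a solution. Along it, $w_{\rm s}$ and $W_{\rm s}(\theta)$ solve the heat equation with the same Cauchy data at $x=0$. After odd reflection they are analytic in $x$, so they coincide for $t>0$, and by continuity at $t=0$. Hence, near the steady state, $W_{\rm s}(\theta)$ on $[0,a_{\rm s}]$ does not depend on the layers.

The steady state has $\partial_x\theta\equiv g$ with $c^\top g=0$ and $g_{\rm s},g_{\rm l}\ne0$. Its kernel is $U\equiv g$. Linearising $\psi=\varphi-IN(U)$ there, variations $k$ of $\psi$ and $h$ of $\varphi$ are related by

$$k_\circ(x)=h_\circ(x)-g_\circ\frac{\delta_\circ}{d_\circ}\int_0^xc^\top h\,d\xi .$$

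Take $k_{\rm s}=0$ and a nonzero $k_{\rm l}$ supported in $(a_{\rm l},a_{\rm s})$. This variation changes only a layer, so $h_{\rm s}=0$ on $[0,a_{\rm s}]$. The equation for the solid then forces $h_{\rm l}=0$ on $[0,a_{\rm s}]$. The equation for the liquid gives $k_{\rm l}=0$ there, which is a contradiction. $\square$

The proposition does not rule out a static linearisation based on other outputs.

## 6. Conclusion and outlook

For analytic material laws, two simulated layers and a nonlinear Volterra transformation turn the one-dimensional TPSP into two independent heat equations, one for each component of the flat output. Any boundary feedback for these equations that is well posed in $\mathcal Y$ carries over to the plant, as long as the trajectory stays in the range of the transformation and the interface stays in the crucible. For constant parameters the first restriction disappears, and Theorem 4 shows how to meet the second.

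The controller uses the full state, and for large errors it may demand large heat flows or cause undercooling. Observers, input and phase constraints, and a numerical treatment of (16) are the next steps towards an implementation.

## Appendix A. Transformed Plant Dynamics

The phase index is dropped, and subscripts denote derivatives in the coordinates $(x,t)$. The physical position is $z=\gamma+\delta\int_0^xd(\theta)\,d\xi$. This is an $H^3$ diffeomorphism that depends continuously on $t$ and has continuous $z_t$, so it preserves the class of solutions. Since $\partial_z=\delta d^{-1}\partial_x$, the Stefan condition becomes the last equation of (2).

At fixed $z$, the Kirchhoff temperature satisfies $\partial_t\theta=d^2\partial_z^2\theta$. In the new coordinates this reads

$$
\theta_t=\theta_{xx}+\hat A\,\theta_x,\qquad\hat A=\frac{\delta z_t-d'(\theta)\theta_x}{d(\theta)} .\tag{A.1}
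$$

The Stefan condition gives $\hat A=A$ at $x=0$. From $z_{xt}=\delta d'\theta_t$ and from (3), respectively,

$$(d\hat A)_x=d'\,(\theta_t-\theta_{xx})-d''\theta_x^2,\qquad(dA)_x=d'A\,\theta_x-d''\theta_x^2 .$$

If (A.1) holds, the first identity reduces to $\hat A_x=p(\theta)\theta_x^2$, so $\hat A=A$. If (2) holds, the two right-hand sides agree, and again $\hat A=A$. The two formulations are therefore equivalent.

## Appendix B. Proof of Lemma 10

Let $D=\theta-\tilde\theta$. Choose $\ell=\ell_0>\ell_1>\dots>\ell_8=\ell'$ and put

$$q_k(\tau)^2=\int_0^\tau\Big(\|D\|_{H^2(0,\ell_k)}^2+\|\partial_tD\|_{L^2(0,\ell_k)}^2\Big)dt .$$

Both curves are bounded in $C^1$, and (3) at $x$ involves only values on $[0,x]$. Hence

$$\|\partial_tD-\partial_x^2D\|_{L^2(0,\ell_k)}\le C\|D\|_{C^1[0,\ell_k]}+Ct^2 .$$

Multiply $D$ by a smooth cutoff that equals $1$ on $[0,\ell_{k+1}]$ and vanishes near $\ell_k$. The product has zero initial and Dirichlet data, and the commutator with $\partial_x^2$ is also bounded by $C\|D\|_{C^1[0,\ell_k]}$. The standard $L^2$ regularity estimate for the heat equation gives

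$$q_{k+1}(\tau)\le C\|D\|_{L^2(0,\tau;C^1[0,\ell_k])}+C\tau^{5/2}.$$

By interpolation, $\|D\|_{C^1}\le C\|D\|_{L^2}^{1/4}\|D\|_{H^2}^{3/4}$. Since $D(0)=0$, also $\|D\|_{L^2(0,\tau;L^2)}\le\tau\|\partial_tD\|_{L^2(0,\tau;L^2)}$. Hölder's inequality now yields

$$q_{k+1}(\tau)\le C\tau^{1/4}q_k(\tau)+C\tau^{5/2}.$$

From $q_0=O(\tau^{1/2})$ it follows that $q_8=O(\tau^{5/2})$. Every sufficiently small interval $[\tau/2,\tau]$ therefore contains a time $t$ with $\|D(t)\|_{H^2(0,\ell')}\le Ct^2$. $\square$
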